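# How many steps it takes to follow a path of volumetric centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\subseteq\mathbb R^n$ be a polytope given by $m$ inequalities, with volumetric barrier $F$ and logarithmic barrier $\phi$. Vaidya proposed solving linear programs over $P$ by following the central path of $F+r\phi$. With $r=n/m$, the path parameter can be increased by a factor $e^L$ in $O((mn)^{1/4}L)$ steps. We determine the worst-case number of steps for every $r\ge0$, up to a factor polylogarithmic in $m$. The result covers all trajectories whose slacks stay within a fixed factor of the slacks on the path. It holds when $m\ge2n$, $n\ge C\log\log m$ and $C\le L\le\sqrt m/\ln m$, for a suitable constant $C$. In this setting, up to the same polylogarithmic factor, the bound $(mn)^{1/4}L$ is tight, no other choice of $r$ improves it, and the pure volumetric path needs $m^{1/4}n^{1/2}L$ steps. For $m=2n$ the pure volumetric path is therefore polynomially harder to follow than the ordinary central path. The lower bounds remain valid for steps along polynomial arcs of bounded degree, and for programs without redundant constraints.

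*Keywords:* Linear programming; Volumetric barrier; Central path; Lower bounds; Complexity

## 1. Introduction

Let $P=\{x:Ax\ge b\}$ be a bounded full-dimensional polytope, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^{\mathrm T}$, and consider the problem of maximizing $c^{\mathrm T}x$ over $P$. Let $s_i(x)=a_i^{\mathrm T}x-b_i$ be the $i$th slack. Let $\phi(x)=-\sum_i\ln s_i(x)$ be the logarithmic barrier, and let $H(x)$ be its Hessian. The *volumetric barrier* is $F(x)=\frac12\ln\det H(x)$. For $r\ge0$ put $F_r=F+r\phi$, and define $x(t)$ by

$$\nabla F_r(x(t))=tc,\qquad t\ge0 .$$

This is the *path of volumetric centers* if $r=0$, and a *path of hybrid centers* if $r>0$. Both were introduced by Vaidya [12, Section 6].

Throughout the paper, $L$ denotes the logarithm of the factor by which $t$ is to be increased. The ordinary central path can be followed in $O(\sqrt mL)$ steps [10]. The volumetric path can be followed in $O(m^{1/4}n^{1/2}L)$ steps, and the hybrid path with $r=n/m$ in $O((mn)^{1/4}L)$ steps [3,8,12,13].

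There is reason to suspect that the factor $m^{1/4}$ belongs only to the analysis. The volumetric barrier gives the constraints weights that sum to $n$, however many constraints there are. Any number of copies of one constraint receive total weight at most 1. One could therefore hope that a method with adaptive step lengths, or with a higher-order predictor, follows these paths in a number of steps almost independent of $m$. One could also hope that the term $r\phi$ is unnecessary.

We show that both hopes fail. Let

$$\Phi=\Phi(m,n,r)=\left(\frac{n+rm}{r+\sqrt{r+1/m}}\right)^{1/2}.$$

Say that a curve *follows* the path if each of its points has all its slacks within a fixed factor $M$ of the slacks of some point of the path. Then $O(\Phi L)$ line segments always suffice when $L\ge1$. Now suppose that $m\ge2n$, $n\ge C\log\log m$ and $C\le L\le\sqrt m/\ln m$, where $C$ depends on $M$. For every $r\ge0$ we construct a linear program and a hyperplane that every curve following the path must cross at least $\Phi L/(\log m)^{O(1)}$ times. Thus $\Phi L$ is the worst-case number of steps, up to a polylogarithmic factor.

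The result concerns methods that stay near these paths. It says nothing about methods that leave every neighbourhood of fixed width. Nor is it a lower bound for linear programming itself: Lee and Sidford [5] follow a different path in $\sqrt nL(\log m)^{O(1)}$ steps.

We turn to related work. For the logarithmic barrier, Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [6] showed that the factor $\sqrt m$ is nearly tight, by adding redundant constraints to a Klee–Minty cube. The closest work on the volumetric path that we know of is by Nematollahi and Terlaky [7]. They look for a volumetric analogue of that construction and give a complete proof in dimension two. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths that need exponentially many segments, and Allamigeon, Gaubert and Vandame [2] extended this to all self-concordant barriers. In those examples $L$ is itself exponential, so they do not determine the factor in front of $L$.

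Some ingredients of our construction are borrowed. The use of repeated constraints comes from [4]. Polygons that approximate a conic were used by Powell [9] to slow down Karmarkar's algorithm. The constraint normals in each of our gears are points of a trigonometric moment curve, of the kind that defines Smilansky's bicyclic polytopes [11].

The factor $m^{1/4}$ has a short explanation. Take $r=0$, and write each of the constraints $-1\le v\le1$ about $m$ times. The copies contribute about $m$ to $H$, but their total weight is at most 1. So they hold $v$ like a spring of constant stiffness. Because $H$ is large, a further constraint on $v$ with slack $s$ has weight only about $1/(ms^2)$. It competes with the spring only when $s$ is below about $m^{-1/4}$. The path can therefore have features of size $m^{-1/4}$, and as a function of $\ln t$ it can move at speed $\sqrt n$.

The difficulty is to make the path turn on the smallest scale all the time while it keeps nearly full speed. We do this with a train of gears. The objective rotates a planar variable of constant length at angular speed about $\sqrt n$. Each gear is a set of homogeneous inequalities that makes the next planar variable rotate $B$ times faster, on a circle about $B$ times smaller. A gear loses only a constant factor in speed, and $O(\log\log m)$ gears reach the radius $m^{-1/4}$.

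Section 2 states three theorems and their consequences. Section 3 describes the linear program. Section 4 establishes the properties of its path, and Section 5 proves the theorems.

## 2. An overview

We begin with notation. For $x$ in the interior of $P$ let

$$H(x)=\sum_{i=1}^m\frac{a_ia_i^{\mathrm T}}{s_i(x)^2},\qquad \sigma_i(x)=\frac{a_i^{\mathrm T}H(x)^{-1}a_i}{s_i(x)^2},\qquad Q(x)=\sum_{i=1}^m\sigma_i(x)\frac{a_ia_i^{\mathrm T}}{s_i(x)^2}.$$

We use three facts from [12, Lemmas 1, 3 and 4]:

$$\nabla F=-\sum_i\sigma_i\frac{a_i}{s_i},\qquad \nabla^2F\succeq Q,\qquad Q\succeq\frac1{4m}H. \tag{2.1}$$

The function $F_r$ has a positive definite Hessian and tends to infinity at the boundary of $P$. So $x(t)$, the minimizer of $F_r(x)-tc^{\mathrm T}x$, is defined and smooth for all real $t$. If $c\ne0$, then $c^{\mathrm T}x(t)$ increases strictly with $t$. Its limits as $t\to-\infty$ and $t\to\infty$ are the minimum and the maximum of $c^{\mathrm T}x$ over $P$.

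For a fixed $M>1$ define the open convex sets

$$\mathcal N(t)=\left\{z:\ \frac1M<\frac{s_i(z)}{s_i(x(t))}<M,\ \ 1\le i\le m\right\},$$

and let $\mathcal N=\bigcup_{t\ge0}\mathcal N(t)$. These sets are wider versions of the regions $\Sigma(x,\cdot)$ in which Newton's method is analysed in [12]. For $M=3$, the set $\mathcal N(t)$ contains the Dikin ellipsoid of radius $\frac12$ at $x(t)$ of every self-concordant barrier for $P$.

All curves are continuous. A curve *crosses a hyperplane $T$ times* if it visits, in order, $T+1$ points that lie strictly on alternating sides of the hyperplane.

Theorem 1 is the calculation behind the known upper bounds, carried out for general $r$.

**Theorem 1.** *Let $M>1$, $r\ge0$ and $0<t_0<t_1\le e^Lt_0$. For every linear program as above, $x(t_0)$ and $x(t_1)$ are joined by a polygonal curve in $\mathcal N$ with at most $1+2\Phi L/\ln M$ segments.*

Theorem 2 is the main result. The integer $\kappa$ limits the number of gears.

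**Theorem 2.** *For every $M>1$ there is a constant $C$ with the following property. Let $\kappa\ge1$ be an integer, and let*

$$n\ge C\kappa,\qquad m\ge2n,\qquad r\ge0,\qquad C\le L\le\frac{\sqrt m}{\ln m}.$$

*Then there are a linear program with $n$ variables and $m$ constraints, numbers $0<t_0<t_1\le e^Lt_0$, and a hyperplane, such that every curve in $\mathcal N$ from $\mathcal N(t_0)$ to $\mathcal N(t_1)$ crosses the hyperplane at least*

$$C^{-\kappa}\,m^{-2^{-\kappa}}\,\Phi L \tag{2.2}$$

*times.*

The program has real data and depends on all the parameters, including $r$. It contains repeated constraints. Theorem 3 shows that removing redundant constraints in advance is no remedy.

**Theorem 3.** *In Theorem 2 one may also require that the $m$ constraints define $m$ distinct facets of $P$.*

A curve made of polynomial arcs crosses a hyperplane at most as many times as the sum of the degrees of the arcs. So (2.2) is a lower bound on the number of line segments, and arcs of degree $d$ can improve on it by at most a factor $d$.

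### Choosing $r$

Take $\kappa=\lceil\log_2\log_2m\rceil$, and assume the hypotheses of Theorem 2. Then (2.2) is $\Phi L/(\log m)^{O(1)}$, which matches Theorem 1.

Each of $r$ and $\sqrt{r+1/m}$ is at most $(n+rm)/\sqrt{mn}$. Hence

$$\Phi(m,n,r)^2\ge\tfrac12\sqrt{mn}\quad\text{for all }r\ge0,\qquad\text{while}\qquad\Phi(m,n,n/m)^2\le2\sqrt{mn}.$$

So Vaidya's choice $r=n/m$ is optimal up to a polylogarithmic factor.

At $r=0$ we have $\Phi=m^{1/4}n^{1/2}$. For $m=2n$ the volumetric path can need $n^{3/4}L/(\log n)^{O(1)}$ steps, whereas the ordinary central path never needs more than $O(\sqrt nL)$.

### Fixed dimension

Given $\epsilon>0$, choose $\kappa$ with $2^{-\kappa}\le\epsilon$ and fix $n=\lceil C\kappa\rceil$. For every $r$, and for $L$ in the stated range, Theorem 2 gives a lower bound of $\Omega(m^{1/4-\epsilon}L)$ steps as $m\to\infty$. The polynomial dependence on $m$ is thus present even with a bounded number of variables.

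## 3. Constructing the linear program

Assume the hypotheses of Theorem 2. We may suppose that $M\ge2$, since the neighbourhoods grow with $M$. We may also suppose that $\kappa\le\lceil\log_2\log_2m\rceil$, since for $C\ge2$ the statement for a larger $\kappa$ follows from the statement for this value. By taking $C$ large, we may assume that $n$, $m$ and $L$ exceed any given function of $M$.

### Parameters

Put

$$\varepsilon=10^{-2},\qquad\Gamma=10^6M^3,\qquad R_*=10^{17}M^6,$$

$$N=\left\lfloor\frac m{\Gamma\kappa}\right\rfloor,\qquad W=1+rN,\qquad\nu=n+rm,\qquad\ell=\left(\frac1{\sqrt{NW}}+\frac rW\right)^{1/2},$$

$$\delta=\sqrt{\frac{\Gamma W}\nu},\qquad\beta=\frac W{100\nu},\qquad I=\left\lfloor\frac L{4\delta}\right\rfloor .$$

In the language of the introduction, $W$ is the stiffness of the springs and $\ell$ is the smallest scale.

The ratio $W/\nu$ lies between $1/n$ and $N/m$. Treating $r\le1$ and $r\ge1$ separately for the lower bound on $\ell$, we get

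$$1+r\le W\le\frac\nu\Gamma,\qquad \frac1{\sqrt m}\le\delta\le1,\qquad\frac1{2N}\le\ell^2\le\frac2{\sqrt N}. \tag{3.1}$$

Let $R_0=10^{-4}/\ell$. By (3.1), $R_*\le R_0\le\sqrt N$ for large $m$. As long as $R_k\ge R_*$, let $J_k$ be the largest multiple of 64 not exceeding $\sqrt{R_k}$, and put

$$B_k=\frac{J_k}{64},\qquad\beta_k=\frac1{10J_k},\qquad R_{k+1}=\frac{R_k}{10^4J_k}.$$

Let $K$ be the largest $k\le\kappa$ with $R_k\ge R_*$. For $0\le k\le K$ the numbers $J_k$ are nonincreasing and at least 128, and

$$10^{-4}\sqrt{R_k}\le R_{k+1}\le\sqrt{R_k}. \tag{3.2}$$

### Variables and constraints

The variables are a scalar $\tau$, vectors $y_0,\dots,y_K\in\mathbb R^2$, scalars $h_0,\dots,h_K$, and scalars $u_1,\dots,u_p$, where $p=n-1-3(K+1)$. The $h_k$ and the coordinates of the $y_k$ are called *box variables*. Write

$$g=u_1+\dots+u_p,\qquad y_{K+1}=0,\qquad \alpha_j=e^{-j\delta},\qquad \mathbf e(\theta)=(\cos\theta,\sin\theta).$$

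The objective is to maximize $-\tau$. There are five kinds of rows.

1. *Range rows:* $\tau\ge0$ and $2-\tau\ge0$.

2. *Box rows:* $N$ copies each of $1+v\ge0$ and $1-v\ge0$, for every box variable $v$.

3. *Driver rows:* for $0\le j\le I$,
$$\tfrac12\left(\alpha_j+\frac\tau{\alpha_j}\right)-g+\beta\alpha_j\left\langle\mathbf e\!\left(\frac{2\pi j}{64}\right),y_0\right\rangle\ge0 .$$

4. *Rows of gear $k$*, for $0\le k\le K$: for each residue $j$ modulo $J_k$,
$$h_k-\varepsilon\left\langle\mathbf e\!\left(\frac{2\pi j}{J_k}\right),y_k\right\rangle+\beta_k\left\langle\mathbf e\!\left(\frac{2\pi j}{64}\right),y_{k+1}\right\rangle\ge0 .$$

5. *Mass rows:* $u_l\ge0$ for $1\le l\le p$, with $u_1\ge0$ repeated until there are $m$ rows in all.

Let $J$ be the total number of driver and gear rows. By (3.1), $I\le L\sqrt m\le m/\ln m$. Since $\kappa=O(\log\log m)$, for large $m$ we have

$$J\le\frac m{\ln m}+1+(\kappa+1)N^{1/4}\le\frac N{200}. \tag{3.3}$$

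There are at most $12m/\Gamma$ box rows. This leaves at least $m/2\ge p$ mass rows, as required. Also $p-1\ge n/2$.

The polytope is bounded. An interior point is given by $\tau=1$, $y_k=0$, $h_k=\frac12$ and small positive $u_l$. The variable $\tau$ takes every value in $[0,2]$ on $P$. So its value $\tau(t)$ at $x(t)$ decreases strictly from 2 to 0 as $t$ runs through $\mathbb R$. Define $t_0<t_1$ by

$$\tau(t_0)=1,\qquad\tau(t_1)=e^{-2I\delta}.$$

Lemma 1 will show that $t_0>0$. The following lemma is the property of the program from which Theorems 2 and 3 are derived. Its proof is in Section 5.

**Winding Lemma.** *Let $t',t''\in[t_0,t_1]$ satisfy $\tau(t')\ge e^{L/3}\tau(t'')$. Consider a curve in $\bigcup_{t_0\le t\le t_1}\mathcal N(t)$ from $\mathcal N(t')$ to $\mathcal N(t'')$. The number of times it crosses the hyperplane on which the first coordinate of $y_K$ vanishes is at least (2.2).*

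## 4. Properties of the path

In this section all quantities are evaluated at $x(t)$, for some $t\in[t_0,t_1]$. The *force* of row $i$ is

$$\lambda_i=\frac{\sigma_i+r}{s_i}>0 .$$

By (2.1), the equation of the path is

$$tc+\sum_i\lambda_ia_i=0. \tag{4.1}$$

We write $s^*_j,\lambda^*_j$ for the slack and force of driver row $j$, and $s_{kj},\lambda_{kj}$ for those of row $j$ of gear $k$. Put

$$\Lambda_k=\sum_j\lambda_{kj},\qquad f_0=\beta\sum_j\lambda_j^*\alpha_j\,\mathbf e\!\left(\frac{2\pi j}{64}\right),\qquad f_{k+1}=\beta_k\sum_j\lambda_{kj}\,\mathbf e\!\left(\frac{2\pi j}{64}\right).$$

Thus $f_k$ is the force exerted on $y_k$ by the preceding stage.

Define $\xi\in[0,I]$ by $\sqrt\tau=e^{-\xi\delta}$. Driver row $j$ is *near* if $|j-\xi|<1$. When $y_k\ne0$, row $j$ of gear $k$ is *near* if the angle between $\mathbf e(2\pi j/J_k)$ and $y_k$ is less than $2\pi/J_k$. The other driver and gear rows are *far*. The driver has at most two near rows, and so does each gear.

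We now state five lemmas, which are proved in Section 4.2. Lemma 1 says that the driver applies a rotating force to $y_0$.

**Lemma 1.**

(a) *Every far driver row has slack at least $\sqrt\tau\,\delta^2/20$, and some near driver row has slack at most $10\sqrt\tau\,\delta^2/\Gamma$.*

(b) *We have $\beta\sum_j\lambda_j^*\alpha_j\le W/10$ and $|f_0|\ge5WR_0\ell$. The angle between $f_0$ and $\mathbf e(2\pi\xi/64)$ is at most $0.13$.*

(c) *We have $\nu/25\le t\tau\le3\nu$.*

Lemma 2 says that the box rows act as springs of stiffness about $W$.

**Lemma 2.** *For $0\le k\le K$ we have $h_k>0$ and $Wh_k\le\Lambda_k\le4Wh_k$. Moreover,*

$$D_ky_k=f_k-\varepsilon\sum_j\lambda_{kj}\,\mathbf e\!\left(\frac{2\pi j}{J_k}\right), \tag{4.2}$$

*where $D_k$ is a diagonal $2\times2$ matrix with diagonal entries in $[W,4W]$.*

Lemma 3 limits the reaction of a gear on the variable that drives it. Let $d_k=2\ell\sqrt{J_k}$.

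**Lemma 3.** *For $0\le k\le K$,*

$$h_k\le3\varepsilon|y_k|+2d_k\qquad\text{and}\qquad|y_{k+1}|\le5\beta_kh_k+\frac{d_k}{10}.$$

Lemma 4 says that gear $k$ multiplies the angle by $B_k$.

**Lemma 4.** *For $0\le k\le K$ we have $|y_k|\ge R_k\ell$. Every far row of gear $k$ has slack at least $\ell/25$, and some near row has slack at most $\ell/(25M^2)$. There are continuous arguments $\theta_k(t)$ of $y_k$ on $[t_0,t_1]$ such that*

$$\left|\theta_0-\frac{2\pi\xi}{64}\right|<1,\qquad|\theta_{k+1}-B_k\theta_k|<1\quad(0\le k<K). \tag{4.3}$$

Lemma 5 says that the neighbourhood offers no shortcut from one revolution to another.

**Lemma 5.** *If $t,t'\in[t_0,t_1]$ and $\mathcal N(t)$ meets $\mathcal N(t')$, then $|\theta_K(t)-\theta_K(t')|<0.1$.*

### 4.1. Some useful claims

The three claims below concern the weights $\sigma_i$. Claim 1 is standard.

**Claim 1.** *We have*

$$\sigma_i=\max_{\zeta\ne0}\frac{(a_i^{\mathrm T}\zeta)^2}{s_i^2\,\zeta^{\mathrm T}H\zeta}\qquad\text{and}\qquad\sum_i\sigma_i=n.$$

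*The sum of $\sigma_i$ over any set of rows is at most the rank of that set.*

**Claim 2.** *A gear row with slack $s$ has force at most*

$$\frac1{Ns^3}+\frac rs\le W\left(\frac{\ell^4}{s^3}+\frac{\ell^2}s\right).$$

For a box variable $v$, let $a_{iv}$ be the coefficient of $v$ in row $i$. Let $\Psi_v=\sum\lambda_i|a_{iv}|$, where the sum is over the driver and gear rows.

**Claim 3.** *The box rows contribute $-D_vv$ to the $v$-coordinate of (4.1), where $0<D_v\le3W/(1-v^2)$. Hence $D_v|v|\le\Psi_v$. If $\Psi_v\le5W$, then $D_v\ge W$.*

**Proof of Claim 1.** The formula for $\sigma_i$ follows from the Cauchy–Schwarz inequality. Let $H_S$ be the contribution to $H$ of a set $S$ of rows. Then $\sum_{i\in S}\sigma_i$ is the trace of $H^{-1/2}H_SH^{-1/2}$. This matrix has its eigenvalues in $[0,1]$ and has the same rank as $S$. It is the identity when $S$ contains all rows. □

**Proof of Claim 2.** Let $\Pi$ be the orthogonal projection onto the box variables. The box rows give $H\succeq2N\Pi$. A gear row $a$ satisfies $\Pi a=a$ and $|a|^2\le2$. So its weight $\sigma$ is at most $1/(Ns^2)$, by Claim 1. The second inequality holds because $\ell^4\ge1/(NW)$ and $\ell^2\ge r/W$. □

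**Proof of Claim 3.** Write $H_{vv}=X+Y$. Here $X=\sum(a_{iv}/s_i)^2$ comes from the driver and gear rows, and

$$Y=\frac N{(1-v)^2}+\frac N{(1+v)^2}\ge2N$$

comes from the box rows. A row $1\pm v\ge0$ has $\sigma=(H^{-1})_{vv}/(1\pm v)^2$. So the weights of the box rows of $v$ sum to $\rho=Y(H^{-1})_{vv}$. By Claim 1, $Y/(X+Y)\le\rho\le1$.

The contribution of these rows to (4.1) is

$$-N(H^{-1})_{vv}\left(\frac1{(1-v)^3}-\frac1{(1+v)^3}\right)-rN\left(\frac1{1-v}-\frac1{1+v}\right)=-D_vv,$$

where

$$D_v=\frac1{1-v^2}\left(\rho\,\frac{3+v^2}{1+v^2}+2rN\right).$$

Thus $2\rho+2rN\le D_v\le3W/(1-v^2)$. The objective does not involve $v$, so $D_v|v|\le\Psi_v$.

Now suppose that $\Psi_v\le5W$. If $rN\ge1$, then $D_v\ge2rN\ge W$. Otherwise $\Psi_v<10$. By Claim 1, with $\zeta$ the coordinate vector of $v$, and by Hölder's inequality,

$$\Psi_v\ge\frac{\sum|a_{iv}/s_i|^3}{X+Y}\ge\frac{X^{3/2}}{\sqrt J\,(X+Y)} .$$

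If $X\ge Y$, the right side would be at least $\frac12\sqrt{2N/J}$, which is at least 10 by (3.3). So $X<Y$. Then $\rho>\frac12$, and $D_v\ge W$. □

### 4.2. Proofs of Lemmas 1 to 5

**Proof of Lemma 1.** Put $\hat s_j=s_j^*/\sqrt\tau$, $\hat\lambda_j=\lambda_j^*\sqrt\tau$ and $\hat\Lambda=\sum_j\hat\lambda_j$. Then

$$\hat s_j=\cosh((j-\xi)\delta)-\frac g{\sqrt\tau}+\beta e^{-(j-\xi)\delta}\left\langle\mathbf e\!\left(\frac{2\pi j}{64}\right),y_0\right\rangle. \tag{4.4}$$

Note that $|y_0|\le\sqrt2$ and $\beta=\delta^2/(100\Gamma)$.

Multiply the $u_l$-coordinate of (4.1) by $u_l$ and sum over $l$. This shows that $g\sum_j\lambda_j^*$ equals the sum of $\sigma_i+r$ over the mass rows. The other rows involve the $u_l$ only through $g$, so their rank is at most $n-p+1$. By Claim 1, the weights $\sigma_i$ of the mass rows sum to at least $p-1\ge n/2$. There are at least $m/2$ mass rows, and therefore

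$$\frac\nu2\le\hat\Lambda\,\frac g{\sqrt\tau}\le\nu. \tag{4.5}$$

Choose $j_0$ with $|j_0-\xi|\le\frac12$. From $\hat s_{j_0}>0$ we get $g/\sqrt\tau\le\cosh\frac12+3\beta\le2$. So $\hat\Lambda\ge\nu/4$.

Let row $j$ be far, and let $z=|j-\xi|\delta\ge\delta$. We have $\cosh(\delta/2)-1\le\frac14(\cosh z-1)$ and $\cosh z-1=\frac12e^z(1-e^{-z})^2\ge\frac18e^z\delta^2$. Hence

$$\hat s_j\ge\hat s_j-\hat s_{j_0}\ge\cosh z-\cosh\frac\delta2-5\beta e^z\ge\frac{e^z\delta^2}{20}.$$

This proves the first half of (a). The driver rows have rank at most 4, so

$$\sum_{j\text{ far}}\hat\lambda_je^{|j-\xi|\delta}\le\frac{20(4+rJ)}{\delta^2}\le\frac{80W}{\delta^2}=\frac{80\nu}\Gamma\le10^{-3}\hat\Lambda. \tag{4.6}$$

Consequently some near row has $\hat\lambda_j\ge0.49\hat\Lambda\ge\nu/10$. For this row,

$$\hat s_j\le\frac{10(1+r)}\nu\le\frac{10\delta^2}\Gamma,$$

which completes (a). Equation (4.4) for the same row gives $g/\sqrt\tau\ge\frac12$. So by (4.5),

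$$\nu/4\le\hat\Lambda\le2\nu .$$

Let $Z_\pm=\sum_{j\text{ near}}\hat\lambda_je^{\pm(j-\xi)\delta}$. Both numbers lie in $[0.36\hat\Lambda,\,2.72\hat\Lambda]$. By (4.6),

$$\beta\sum_j\lambda_j^*\alpha_j\le2.73\,\beta\hat\Lambda\le W/10.$$

For a near row, $|\mathbf e(2\pi j/64)-\mathbf e(2\pi\xi/64)|<0.1$. Together with (4.6), this gives

$$\left|f_0-\beta Z_-\,\mathbf e\!\left(\frac{2\pi\xi}{64}\right)\right|\le0.12\,\beta Z_- .$$

So the angle in (b) is at most $\arcsin0.12<0.13$. Also $|f_0|\ge0.88\beta Z_-\ge5\cdot10^{-4}W=5WR_0\ell$. This proves (b).

Finally, multiply the $\tau$-coordinate of (4.1) by $\tau\le1$. The two range rows contribute terms of opposite signs, each of size at most $1+r$. Thus

$$\left|t\tau-\tfrac12\sum_j\hat\lambda_je^{(j-\xi)\delta}\right|\le1+r\le\frac\nu\Gamma .$$

Part (c) follows from (4.6) and the bounds on $Z_+$ and $\hat\Lambda$. □

**Proof of Lemma 2.** For $v=h_k$, equation (4.1) reads $D_vh_k=\Lambda_k=\Psi_v$. So $h_k>0$.

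Suppose that $h_k>\frac12$. Then every row of gear $k$ has slack at least $\frac12-\sqrt2(\varepsilon+\beta_k)>\frac14$. Claim 2 and (3.3) give

$$\Lambda_k\le J\left(\frac{64}N+4r\right)<\frac W3.$$

By Claim 3 we get $D_v\ge W$, and hence $h_k<\frac13$, a contradiction.

So $h_k\le\frac12$. Claim 3 now gives $D_v\le4W$ and $\Lambda_k\le2W$, and then $D_v\ge W$. This proves the first statement.

Next let $v$ be a coordinate of $y_k$. If $k\ge1$, then $\Psi_v\le\varepsilon\Lambda_k+\beta_{k-1}\Lambda_{k-1}$. If $k=0$, then $\Psi_v\le\varepsilon\Lambda_0+W/10$, by Lemma 1(b). In both cases $\Psi_v\le W/2$. Claim 3 gives in turn $D_v\ge W$, $|v|\le\frac12$ and $D_v\le4W$. Equation (4.2) is the $y_k$-part of (4.1). □

**Proof of Lemma 3.** We first show that

$$h_k\le2\varepsilon|y_k|+2\beta_k|y_{k+1}|+d_k. \tag{4.7}$$

If this fails, then $h_k>d_k$ and every row of gear $k$ has slack at least $h_k/2$. Lemma 2 and Claim 2 then give

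$$h_k\le\frac{\Lambda_k}W\le J_k\left(\frac{8\ell^4}{h_k^3}+\frac{2\ell^2}{h_k}\right)\le h_k\left(\frac1{2J_k}+\frac12\right)<h_k,$$

which is impossible.

We now use downward induction on $k$. The bound on $|y_{k+1}|$ is trivial for $k=K$. For $k<K$, Lemma 2 and the bound on $h_{k+1}$ give

$$|y_{k+1}|\le4\beta_kh_k+4\varepsilon h_{k+1}\le4\beta_kh_k+12\varepsilon^2|y_{k+1}|+8\varepsilon d_{k+1}.$$

Since $d_{k+1}\le d_k$, it follows that $|y_{k+1}|\le5\beta_kh_k+d_k/10$. Substituting this in (4.7) and using $\beta_k<10^{-3}$, we obtain $h_k\le3\varepsilon|y_k|+2d_k$. □

**Proof of Lemma 4.** We use upward induction on $k$, with the hypothesis

$$|f_k|\ge5WR_k\ell .$$

For $k=0$ this is Lemma 1(b). Note that $d_k\le2\ell R_k^{1/4}\le R_k\ell/200$.

*The vector $y_k$.* By Lemmas 2 and 3,

$$4|y_k|\ge\frac{|f_k|}W-4\varepsilon h_k\ge5R_k\ell-12\varepsilon^2|y_k|-8\varepsilon d_k .$$

So $|y_k|\ge R_k\ell$, and Lemma 3 then gives $h_k\le4\varepsilon|y_k|$. By (4.2),

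$$|D_ky_k-f_k|\le\varepsilon\Lambda_k\le16\varepsilon^2W|y_k|\le0.0016\,|D_ky_k|.$$

The diagonal entries of $D_k$ lie in $[W,4W]$. Hence

$$5W\langle y_k,D_ky_k\rangle\ge|D_ky_k|^2+4W^2|y_k|^2\ge4W|y_k||D_ky_k|.$$

So the angle between $y_k$ and $D_ky_k$ is at most $\arccos0.8<0.65$. We conclude that

$$\text{the angle between }y_k\text{ and }f_k\text{ is less than }0.7. \tag{4.8}$$

*The slacks of gear $k$.* Let $G=\varepsilon|y_k|/J_k^2$. Since $J_k^2\le R_k$, we have $G\ge\varepsilon\ell$. By Lemma 3,

$$\beta_k|y_{k+1}|\le20\beta_k^2\varepsilon|y_k|+\frac{\beta_kd_k}{10}=\frac G5+\frac\ell{50\sqrt{J_k}}\le G .$$

Choose $j_0$ so that $\mathbf e(2\pi j_0/J_k)$ makes an angle of at most $\pi/J_k$ with $y_k$. We have

$$\cos\frac\pi{J_k}-\cos\frac{2\pi}{J_k}=2\sin\frac{3\pi}{2J_k}\sin\frac\pi{2J_k}\ge\frac6{J_k^2}.$$

So every far row satisfies

$$s_{kj}\ge s_{kj}-s_{kj_0}\ge6G-2G\ge\frac\ell{25}.$$

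From $s_{kj_0}>0$ we get $h_k\ge\varepsilon|y_k|\cos(\pi/J_k)-G\ge0.9\varepsilon|y_k|$. Hence

$$\Lambda_k\ge0.009\,WR_k\ell. \tag{4.9}$$

By Claim 2, the total force of the far rows is at most

$$J_kW\ell\,(25^3+25)\le15650\,W\ell\sqrt{R_k}\le0.01\Lambda_k,$$

where the last step uses $R_k\ge10^{17}$. So some near row has force at least $0.49\Lambda_k\ge0.004\,WR_k\ell$.

By Claim 2 again, a row with slack greater than $\ell/(25M^2)$ has force at most $15650\,M^6W\ell$. This is less than $0.004\,WR_k\ell$. Hence the near row just found has slack at most $\ell/(25M^2)$.

*The force on $y_{k+1}$.* Let $k<K$, and let $\theta$ be any argument of $y_k$. For a near row, $2\pi j/J_k$ is within $2\pi/J_k$ of $\theta$ modulo $2\pi$. Multiplying by the integer $B_k$, we see that $2\pi j/64$ is within $2\pi/64<0.1$ of $B_k\theta$ modulo $2\pi$. The far rows carry force at most $0.01\Lambda_k$, so

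$$|f_{k+1}-\beta_k\Lambda_k\,\mathbf e(B_k\theta)|\le0.12\,\beta_k\Lambda_k. \tag{4.10}$$

By (4.9), $|f_{k+1}|\ge0.88\beta_k\Lambda_k\ge5WR_{k+1}\ell$. This completes the induction.

By (4.8) and Lemma 1(b), the angle between $y_0$ and $\mathbf e(2\pi\xi/64)$ is less than 1. By (4.8) and (4.10), so is the angle between $y_{k+1}$ and $\mathbf e(B_k\theta)$. Therefore (4.3) determines arguments $\theta_0,\theta_1,\dots,\theta_K$ uniquely, one after another, and they are continuous in $t$. □

**Proof of Lemma 5.** Primes denote quantities at $x(t')$. Corresponding slacks at $x(t)$ and $x(t')$ differ by a factor less than $M^2$. In particular $\sqrt\tau<M\sqrt{\tau'}$.

Take the near driver row with small slack at $x(t)$ given by Lemma 1(a). At $x(t')$ its slack is less than

$$\frac{10M^3\sqrt{\tau'}\,\delta^2}\Gamma<\frac{\sqrt{\tau'}\,\delta^2}{20}.$$

So this row is near at both points, and $|\xi-\xi'|<2$. By (4.3), $|\theta_0-\theta_0'|<2+\pi/16<\pi$.

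Suppose that $|\theta_k-\theta_k'|<\pi$. Take the near row of gear $k$ with small slack at $x(t)$ given by Lemma 4. At $x(t')$ its slack is less than $\ell/25$, so it too is near at both points. Thus $\theta_k-\theta_k'$ is within $4\pi/J_k$ of a multiple of $2\pi$. That multiple must be zero, so $|\theta_k-\theta'_k|<4\pi/J_k$. If $k<K$, then (4.3) gives

$$|\theta_{k+1}-\theta_{k+1}'|<2+\frac{4\pi B_k}{J_k}=2+\frac\pi{16}<\pi .$$

By induction, $|\theta_K-\theta_K'|<4\pi/J_K<0.1$. □

## 5. Proofs of theorems

We first prove the Winding Lemma, and then Theorems 1, 2 and 3.

**Proof of the Winding Lemma.** Let $z\in\mathcal N(t)$ with $t\in[t_0,t_1]$. By Lemma 4, gear $K$ has a near row $j$ with slack at most $\ell/(25M^2)$ at $x(t)$. The opposite row $j+J_K/2$ is far. So at $z$ the first row has slack less than $\ell/(25M)$, and the second has slack greater than $\ell/(25M)$. Subtracting, and recalling that $y_{K+1}=0$, we get

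$$\left\langle\mathbf e\!\left(\frac{2\pi j}{J_K}\right),y_K(z)\right\rangle>0 .$$

Hence $y_K(z)\ne0$, and it has a unique argument $\Theta(z)$ with $|\Theta(z)-\theta_K(t)|<2$. By Lemma 5, $\Theta(z)$ does not depend on the choice of $t$. The sets $\mathcal N(t)$ are open, so $\Theta$ is continuous on their union.

Let $\Delta_k=\theta_k(t'')-\theta_k(t')$ and $B=B_0B_1\cdots B_{K-1}$. The hypothesis gives $\xi(t'')-\xi(t')\ge L/(6\delta)$. From (4.3) and $B_k\ge2$ we obtain

$$\Delta_0\ge\frac{\pi L}{192\,\delta}-2,\qquad\Delta_{k+1}-2\ge B_k(\Delta_k-2).$$

So $\Delta_K\ge B\left(\pi L/(192\delta)-4\right)$.

Along the curve, $\Theta$ increases by at least $\Delta_K-4$. It therefore reaches, in order, at least $(\Delta_K-4)/\pi-1$ consecutive multiples of $\pi$. At these points the first coordinate of $y_K$ alternates in sign. Since $L$ is large and $\delta\le1$, the number of crossings is at least

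$$\frac{\Delta_K-4}\pi-2\ge B\left(\frac L{192\,\delta}-5\right)\ge\frac{BL}{200\,\delta}. \tag{5.1}$$

It remains to estimate $B/\delta$. The recursion for $R_k$ gives

$$B=\frac{R_0}{R_K\,(64\cdot10^4)^K}.$$

If $K=\kappa$, then $R_K\le m^{2^{-\kappa}}$ by (3.2). If $K<\kappa$, then $R_{K+1}<R_*$, and (3.2) gives $R_K\le10^8R_*^2$. In both cases $R_K\le10^8R_*^2\,m^{2^{-\kappa}}$.

Next, $m/N\le2\Gamma\kappa$, and

$$W\ell^2=r+\sqrt{r+1/N}\le\sqrt{m/N}\,\left(r+\sqrt{r+1/m}\right).$$

Therefore

$$\frac{R_0}\delta=10^{-4}\left(\frac\nu{\Gamma W\ell^2}\right)^{1/2}\ge10^{-4}\,\Gamma^{-1/2}(2\Gamma\kappa)^{-1/4}\,\Phi .$$

Substituting these estimates in (5.1) gives (2.2), for a constant $C$ that depends only on $M$. □

**Proof of Theorem 1.** Let

$$Q_r=Q+rH=\sum_i(\sigma_i+r)\frac{a_ia_i^{\mathrm T}}{s_i^2},\qquad q_i=\frac{a_i^{\mathrm T}Q_r^{-1}a_i}{s_i^2}.$$

We bound $q_i$ as in [12, Claim 4]. Keeping only the $i$th term of $Q_r$ gives $q_i\le1/(\sigma_i+r)$. The last inequality in (2.1) gives $q_i\le\sigma_i/(r+1/(4m))$. Hence $1/q_i\ge r$ and $1/q_i^2\ge r+1/(4m)$, so that

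$$q_i\le\frac3{r+\sqrt{r+1/m}} .$$

By (2.1) and the Cauchy–Schwarz inequality,

$$\nabla F_r^{\mathrm T}Q_r^{-1}\nabla F_r\le\sum_i(\sigma_i+r)=n+rm.$$

Along the path, $\mathrm dx/\mathrm d\ln t=(\nabla^2F_r)^{-1}\nabla F_r$. Since $\nabla^2F_r\succeq Q_r$, we get

$$\left|\frac{\mathrm d\ln s_i(x(t))}{\mathrm d\ln t}\right|\le\sqrt{q_i(n+rm)}\le\sqrt3\,\Phi .$$

Divide $[\ln t_0,\ln t_1]$ into at most $1+2\Phi L/\ln M$ intervals of length at most $\ln M/(2\Phi)$. For each interval, the path points at its two ends lie in the convex set $\mathcal N(t)$ belonging to its left end. So does the segment that joins them. □

**Proof of Theorem 2.** Take the program of Section 3. By Lemma 1(c), $t_0>0$ and

$$t_1/t_0\le75\,e^{2I\delta}\le75\,e^{L/2}\le e^L .$$

Consider a curve in $\mathcal N$ from $\mathcal N(t_0)$ to $\mathcal N(t_1)$. The variable $\tau$ is the slack of a row. So the curve starts with $\tau>\tau(t_0)/M$ and ends with $\tau<M\tau(t_1)$. It has a subarc on which $\tau$ goes from the first of these two values to the second and stays between them.

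If a point of this subarc lies in $\mathcal N(t)$, then $\tau(t_1)<\tau(t)<\tau(t_0)$, so $t\in[t_0,t_1]$. Let the ends of the subarc lie in $\mathcal N(t')$ and $\mathcal N(t'')$. Then, since $L$ is large,

$$\frac{\tau(t')}{\tau(t'')}\ge\frac{e^{2I\delta}}{M^4}\ge\frac{e^{L/2-2}}{M^4}\ge e^{L/3}. \tag{5.2}$$

The Winding Lemma applies to the subarc and gives the theorem. □

**Proof of Theorem 3.** Carry out the construction of Section 3 with $2M$, $n-2$, $m-2$ and $L/2$ in place of $M$, $n$, $m$ and $L$. This changes the required bound only through the constant $C$. We call the result the old program, and keep the notation $P$, $x(t)$, $\tau(t)$, $t_0$, $t_1$ for it.

Scale its rows so that all slacks equal 1 at some interior point $x^\circ$. This changes neither the path nor the neighbourhoods. Choose distinct angles $\psi_1,\dots,\psi_{m-2}\in(0,\pi/2)$. For $\eta>0$, the new program has variables $(x,w)$ with $w\in\mathbb R^2$. It maximizes $-\gamma$, where $\gamma=\tau+w_1+w_2$, subject to

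$$s_i(x)-\eta\langle\mathbf e(\psi_i),w\rangle\ge0\quad(1\le i\le m-2),\qquad w_1\ge0,\qquad w_2\ge0 .$$

Its polytope is bounded and full-dimensional. Row $i$ is the only tight row at the feasible point $(x^\circ,\mathbf e(\psi_i)/\eta)$. Each row $w_l\ge0$ is the only tight row at some feasible point near $(x^\circ,0)$. So the $m$ rows define $m$ distinct facets.

As $\eta\to0$, the barrier of the new program converges to

$$F_r(x)-(1+r)(\ln w_1+\ln w_2),$$

uniformly on compact subsets of $\operatorname{int}P\times(0,\infty)^2$. All these functions are convex, and the limit is strictly convex. So, uniformly for $t\in[t_0,t_1]$, the new path converges to the point with $x=x(t)$ and $w_1=w_2=(1+r)/t$.

Let $\gamma(t)$ be the value of $\gamma$ on the new path. Fix $\eta$ so small that the following two statements hold for all $t\in[t_0,t_1]$.

(i) The projection $(x,w)\mapsto x$ maps the new neighbourhood of width $M$ at $t$ into the old neighbourhood of width $2M$ at $t$. This can be arranged because $w$ stays bounded on these neighbourhoods as $\eta\to0$, while the slacks $s_i(x(t))$ are bounded away from zero.

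(ii) $\tau(t)\le\gamma(t)\le2\tau(t)$. This can be arranged because $0<2(1+r)/t\le50\,\tau(t)/\Gamma$, by Lemma 1(c) and (3.1).

The function $\gamma$ is a nonnegative combination of three slacks of the new program. So on the new neighbourhood at any $t\ge0$ it is within a factor $M$ of $\gamma(t)$. Moreover, $\gamma(t)$ is strictly decreasing. Given a curve for the new program, we may therefore select a subarc as in the proof of Theorem 2, with $\gamma$ in place of $\tau$. This subarc meets only neighbourhoods with $t\in[t_0,t_1]$. By (ii), the parameters $t',t''$ of its ends satisfy

$$\frac{\tau(t')}{\tau(t'')}\ge\frac1{4M^4}\,\frac{\tau(t_0)}{\tau(t_1)}\ge\frac{e^{2I\delta}}{(2M)^4}.$$

By (i), and by (5.2) for the old program, the projection of the subarc satisfies the hypotheses of the Winding Lemma. The projection does not change $y_K$, so the theorem follows. □
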